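\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\rdd}{\mathbb{R}^{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Proj}{Proj}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\ip{\langle}{\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{An elementary proof of the error bound for the balloon mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Ramsay's finite-sample error bound for the balloon mean, an iterated clipping estimator designed for private mean estimation from heavy-tailed, contaminated elliptical data. The original proof handles the data-dependent clipping balls through empirical process theory. We use a scalar inequality that eliminates the ball before any probability is computed. After that, Markov's inequality and a net of the unit sphere suffice. The argument covers the original algorithm with its original tuning. It also removes a factor $\sqrt{\log n}$ from the bound and dispenses with three of the hypotheses.
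\end{abstract}

\section{Introduction}
Many differentially private mean estimators clip the data to a ball, average, and add noise, see e.g., \citep{Biswas2020,Huang2021}. Clipping also limits the influence of outliers, which makes it a standard tool in robust estimation \citep{Lugosi2021,Karimireddy2021}. The \emph{balloon mean} of \citet{Ramsay2026} uses it for both purposes. It alternates between computing a noisy clipped mean and inflating a ball, or ``balloon,'' around that mean until few observations remain outside. The main theorem of that paper bounds the error of this estimator for elliptical data with two moments and adversarial contamination.

The difficulty in the analysis is that every iteration reuses the sample, so each balloon depends on the points that it clips. \citet{Ramsay2026} deals with this by comparing empirical radii and clipped means with their population versions, uniformly over balls. That proof takes fourteen lemmas. It draws on Vapnik--Chervonenkis bounds, Talagrand's inequality, Dudley's entropy integral, bracketing entropy and peeling.

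Our proof makes neither comparison. Clipping replaces a point by a convex combination of that point and the center of the ball, and it moves only the few points that lie outside. Hence the clipped mean is a small multiple of the old center plus a weighted average of the data, with nearly all weights equal to one. The first part gives a contraction. For the second, we use
\begin{equation}\label{eqn::key}
 ay\leq \max\{y,-1\}+(1-a),\qquad y\in\mathbb{R},\quad 0\leq a\leq 1,
\end{equation}
which holds because $ay-(1-a)$ is a convex combination of $y$ and $-1$. Summed over the sample, \eqref{eqn::key} bounds a weighted sum by a sum of independent variables, plus the number of weights that differ from one. The independent variables do not involve the ball, so it no longer matters how the ball was chosen.

\subsection{Related work}
The estimator and its error bound are due to \citet{Ramsay2026}, whose proof is the only earlier one we know. We keep its outer structure, a geometric recursion for the error. We also keep its use of Markov's inequality to find the scale of the radius, and its treatment of the corrupted points. The radius search comes from the private quantile methods of \citet{Durfee2023} and \citet{RamsaySpicker2025}, and we analyze it by the usual accuracy argument for \texttt{AboveThreshold} \citep{Dwork2014}. Without noise, the mean update is the centered clipping step of \citet{Karimireddy2021}, who write it with the same weights and prove a contraction in mean square for suitably prescribed radii. \texttt{COINPRESS} \citep{Biswas2020} clips at a deterministic, shrinking sequence of radii. A similar sequence appears here, though only in the analysis.

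Our key lemma is a form of \emph{resilience}, the property that down-weighting a few points changes the mean very little. \citet{Steinhardt2018} introduced this notion and verified it for random samples by truncation and a net. Sharper results on the related notion of stability are given by \citet{Diakonikolas2020} and \citet{Oliveira2026}. Passing from data-dependent trimming to truncation at a fixed level is central to \citet{Lugosi2021} and \citet{Oliveira2026}. Inequality \eqref{eqn::key} is the easy half of the variational formula for a tail average \citep{Rockafellar2000}, and our bound on the exponential moment of a truncated variable is in the style of \citet{Catoni2012}. We borrow these ideas, but use none of the theorems in these works.

\subsection{Contributions}
This paper contributes the following.
\begin{itemize}
 \item We prove the main theorem of \citet{Ramsay2026} from one lemma on clipped means and one induction. Beyond Markov's inequality and the Gaussian tail bound, we need only two textbook facts about the sphere, whose short proofs are included.
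 \item The same proof gives a somewhat stronger result. It saves a factor $\sqrt{\log n}$, allows ties and atoms, and does not require the failure probability to be at least $e^{-O(d)}$ in dimension $d$.
\end{itemize}

\section{Background}
\subsection{Problem}
Write $|x|$ for the Euclidean norm, $[M]=\{1,\ldots,M\}$, and $a\lesssim b$ if $a\leq Cb$ for a universal constant $C$. Given a known positive definite matrix $\Sigma$, let $|x|_\Sigma=|\Sigma^{-1/2}x|$ and $B_R(c)=\{x\in\rdd\colon |x-c|_\Sigma\leq R\}$. A ball \emph{misses} the points that lie outside it. The goal is to estimate $\mu$ in the norm $|\cdot|_\Sigma$ under the following contaminated elliptical model, see \citep{Fang1990} for background.

\begin{condition}\label{cond::model}
The data are generated in two stages.
\begin{enumerate}[label=(\alph*)]
 \item The \emph{clean} points $X_i=\mu+\ell_i\Sigma^{1/2}u_i$, $i\in[n]$, are independent with common law $\nu$. Here $u_i$ is uniform on the unit sphere, $\ell_i\geq0$ is independent of $u_i$, and $\E\ell_i^2=d$.
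 \item The \emph{observed} points $X_1',\ldots,X_n'$ satisfy $X_i'\neq X_i$ for at most $\eta n$ indices. These indices and the replacement values may depend arbitrarily on the clean points.
\end{enumerate}
\end{condition}

\subsection{Differential privacy}
The balloon mean is formulated for zero-concentrated differential privacy \citep{Bun2016}. Iteration $m$ has a budget $\rho_{\mathrm{mean},m}>0$ for the mean and a budget $\rho_{\mathrm{bal},m}>0$ for the radius, and we set $\rho_-=\min_{m\in[M]}\rho_{\mathrm{mean},m}$. For our purposes these numbers only fix the scale of the noise. Privacy and running time are the subject of a separate statement \citep[Proposition~5]{Ramsay2026}, which we do not use or revisit.

\section{Algorithm description}
We recall the algorithm of \citet{Ramsay2026}. Its inputs are a center $\tilde\mu_0$, radii $\tilde R_0,R_{\min}>0$, a grid parameter $\beta>1$, a number of iterations $M$, and a target fraction $\tau=1-\tau'$. As in the original theorem, the target is the same in every iteration. The candidate radii are
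\[
 r_j=\beta^j+R_{\min}-1,\qquad j=0,1,2,\ldots,
\]
and the projection onto $B_R(c)$ in the norm $|\cdot|_\Sigma$ is
\begin{equation}\label{eqn::proj}
 \Proj(x,R,c)=\omega x+(1-\omega)c,\qquad \omega=\frac{R}{R\vee|x-c|_\Sigma}.
\end{equation}
Let $Z_m\sim\mathcal N_d(0,I)$ and $V_m,V_{m,j}\sim\mathcal N(0,1)$ be independent and drawn in advance. Iteration $m\in[M]$ begins with the \emph{mean update}
\begin{equation}\label{eqn::mean}
 \tilde\mu_m=\frac1n\sum_{i=1}^n\Proj(X_i',\tilde R_{m-1},\tilde\mu_{m-1})+\frac{\sqrt2\,\tilde R_{m-1}}{n\sqrt{\rho_{\mathrm{mean},m}}}\,\Sigma^{1/2}Z_m .
\end{equation}
If $m<M$, the \emph{balloon update} then runs through the grid until a noisy count of the points inside the ball reaches a noisy version of $n\tau$. In terms of the points outside, $\tilde R_m=r_j$ for the first $j$ such that
\begin{equation}\label{eqn::stop}
 \#\{i\colon X_i'\notin B_{r_j}(\tilde\mu_m)\}\leq n\tau'+\frac{V_{m,j}-V_m}{\sqrt{\rho_{\mathrm{bal},m}}}.
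\end{equation}
The output is $\tilde\mu_M$.

\section{Theory}
We first record the tuning and the conditions of \citet{Ramsay2026}. Fix $\delta\in(0,1)$ and a constant $w>1/2$, and let
\[
 h=\frac{\log(\tilde R_0-R_{\min}+1)}{\log\beta},\qquad
 \kappa^*=\frac{w}{\log(10/9)}+\frac1{\log n},\qquad
 L=\log\left(\frac{36(h+1)\kappa^*\log n}{\delta}\vee e\right).
\]
Note that $r_{\ceil h}\geq\tilde R_0$. The prescribed tuning is
\begin{equation}\label{eqn::tuning}
 \tau'=8\eta+988\,\frac Ln+16384\,\frac{d+1}{n},\qquad M=\ceil{\kappa^*\log n}.
\end{equation}
The first condition places $\mu$ well inside the initial balloon.

\begin{condition}\label{cond::start}
For some constant $0<\gamma<1-1/\sqrt3$, we have $|\tilde\mu_0-\mu|_\Sigma\leq\gamma\tilde R_0$.
\end{condition}

The second restricts the grid, in terms of the population radii $\xi_{q,c}=\inf\{R\colon\nu(B_R(c)^c)\leq q\}$.

\begin{condition}\label{cond::grid}
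The inputs satisfy
\begin{enumerate}[label=(\alph*)]
 \item $\displaystyle 1<\beta\leq1+\inf_{|c-\mu|_\Sigma\leq2\tilde R_0}\frac{\xi_{3\tau'/4,c}-\xi_{5\tau'/4,c}}{\xi_{5\tau'/4,c}-R_{\min}+1}$;
 \item $R_{\min}\leq\inf_{c\in\rdd}\xi_{2\tau',c}/2$ and $2\sqrt n\leq\tilde R_0\leq n^w$.
\end{enumerate}
\end{condition}

We can now state the main result.

\begin{theorem}\label{thm::main}
Assume Conditions~\ref{cond::model}--\ref{cond::grid}, the tuning \eqref{eqn::tuning}, and $\rho_{\mathrm{bal},m}\geq16/24349$ for all $m\in[M-1]$. Suppose that
\begin{equation}\label{eqn::ncond}
 n\geq c_2\frac{d\log n}{\rho_-\wedge1}\vee c_3\log\left(\frac{c_5w(h+1)\log n}{\delta}\right)\qquad\text{and}\qquad\eta\leq\frac1{c_4}
\end{equation}
for sufficiently large universal constants $c_2,\ldots,c_5$. Then, with $c_6=400$ and with probability at least $1-\delta$,
\begin{equation}\label{eqn::main}
 |\tilde\mu_M-\mu|_\Sigma\lesssim\sqrt{d\eta}+\sqrt{\frac{d}{n(\rho_-\wedge1)}}+\sqrt{\frac{\log\left(c_6w[(h+1)\vee\log n]/\delta\right)}{n}}.
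\end{equation}
\end{theorem}

Theorem~\ref{thm::main} contains the main result (Theorem~9) of \citet{Ramsay2026}. There, the second term of \eqref{eqn::main} has $d\log n$ in place of $d$, and $c_2$ may depend on $w$. That result also has three further hypotheses: the law of $\ell_i$ is absolutely continuous, no distance from an observation to an iterate equals a grid value, and $\delta/M>c_0e^{-d/c_1}$ for large constants $c_0,c_1$.

Little about the particular tuning \eqref{eqn::tuning} matters. We obtain Theorem~\ref{thm::main} by substituting it into the following explicit bound. Both statements are proved in Appendix~\ref{app::proofs}.

\begin{proposition}\label{prop::explicit}
Assume Condition~\ref{cond::model}. Given $M\geq1$ and $\tau'>0$, put $k=n\tau'$ and $T=4\sqrt{d/\tau'}$, and suppose that
\begin{enumerate}[label=\textup{(\roman*)}]
 \item $8\eta\vee(2d/n)\leq\tau'\leq1/400$;
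 \item $\rho_-\geq1/n$, and $\rho_{\mathrm{bal},m}\geq16/k$ for all $m\in[M-1]$;
 \item $R_{\min}\leq T\leq\tilde R_0/2$ and $|\tilde\mu_0-\mu|_\Sigma\leq\tilde R_0/2$;
 \item $1<\beta\leq2$.
\end{enumerate}
Then, with probability at least $1-6M(h+1)e^{-k/4}$,
\begin{equation}\label{eqn::explicit}
 |\tilde\mu_M-\mu|_\Sigma\leq2^{-M}\tilde R_0+17\sqrt{d\eta}+288\sqrt{\tau'}+48\sqrt{\frac{d}{n\rho_-}}.
\end{equation}
\end{proposition}

Here $k$ is the number of points that a balloon aims to miss. The radius $T$ is chosen so that, by Markov's inequality,
\begin{equation}\label{eqn::markov}
 \nu(B_T(\mu)^c)\leq d/T^2=\tau'/16.
\end{equation}

\begin{remark}[Choice of $\beta$]
Condition~\ref{cond::grid}(a) makes the grid fine enough for $\tilde R_m$ to fall between two nearby quantiles of an unknown distribution. Our proof only needs a balloon that misses few points and is not too large, and it does no harm if the balloon misses none. This is why Proposition~\ref{prop::explicit} allows $\beta=2$ for every $\nu$.
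\end{remark}

\section{Summary of results and future directions}
The accuracy of the balloon mean follows from two observations. The radius search returns a ball of moderate size that misses few points. Clipping to any such ball halves our bound on the error, up to an additive term of the order of the final rate.

We have not optimized the constants, and the estimator is unchanged. In particular, $\Sigma$ must be known and the contamination term is still $\sqrt{d\eta}$. Since $\rho_-$ is a budget per iteration, a logarithmic factor also remains when \eqref{eqn::main} is expressed through the total budget. Our key lemma applies to any rule for choosing the ball, so it may help in analyzing variants of the algorithm that address these points.

\appendix
\section{Technical Proofs}\label{app::proofs}
The map $x\mapsto\Sigma^{-1/2}(x-\mu)$ commutes with \eqref{eqn::proj}--\eqref{eqn::stop}, so we take $\mu=0$ and $\Sigma=I$ throughout.

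\paragraph{Overview of proof strategy:} We first check that Theorem~\ref{thm::main} is a special case of Proposition~\ref{prop::explicit}. We then prove the proposition by fixing one event of high probability and running a deterministic induction on it. The step of the induction uses Lemma~\ref{lem::clip}, which bounds the clipped mean for all admissible balls at once by means of \eqref{eqn::key}.

\begin{proof}[Proof of Theorem~\ref{thm::main}]
By \eqref{eqn::tuning}, $k\geq16384(d+1)$, so $T\leq\sqrt n/32\leq\tilde R_0/2$. By Condition~\ref{cond::grid}(b) and \eqref{eqn::markov}, $R_{\min}\leq\xi_{2\tau',0}/2\leq T$. As $\gamma<1/2$, hypothesis (iii) holds, and in particular $h\geq0$.

Next, $2\sqrt n\leq n^w$ forces $n\geq2$ and $w\log n\geq1$. Hence $9w\log n\leq\kappa^*\log n\leq11w\log n$, and
\begin{equation}\label{eqn::L}
 L\leq\log\left(\frac{400w(h+1)\log n}{\delta}\right)\leq2\log\left(\frac{400w[(h+1)\vee\log n]}{\delta}\right).
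\end{equation}
Thus \eqref{eqn::ncond} makes each of the three terms of $\tau'$ at most $1/1200$, which gives (i). It also gives $n\rho_-\geq1$, and (ii) follows because $k>24349$.

For (iv), take any $c$ with $|c|=2\tilde R_0$. The ball $B_R(c)$ contains $B_T(0)$ if $R\geq2\tilde R_0+T$ and is disjoint from it if $R<2\tilde R_0-T$. By \eqref{eqn::markov}, both $\xi_{3\tau'/4,c}$ and $\xi_{5\tau'/4,c}$ therefore lie within $T$ of $2\tilde R_0$. Condition~\ref{cond::grid}(a) and (iii) now give $\beta-1\leq2T/(2\tilde R_0-2T)\leq1$.

So Proposition~\ref{prop::explicit} applies. Since $M\leq2\kappa^*\log n$ and $k/4\geq L$, its failure probability is at most $\delta/3$. In \eqref{eqn::explicit} we have $2^{-M}\tilde R_0\leq2^{-9w\log n}n^w\leq n^{-1/2}$ and $\sqrt{\tau'}\lesssim\sqrt\eta+\sqrt{d/n}+\sqrt{L/n}$. Together with \eqref{eqn::L}, this proves \eqref{eqn::main}.
\end{proof}

\subsection{Contraction over the iterations}
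\begin{proof}[Proof of Proposition~\ref{prop::explicit}]
Define the deterministic quantities
\[
 \theta=2\eta+\frac{12\tau'}{\sqrt d}+2\sqrt{\frac{\tau'}{n\rho_-}},\qquad
 \varepsilon_0=\frac{\tilde R_0}2,\qquad\varepsilon_{m+1}=\frac{\varepsilon_m}2+3\theta T,\qquad s_m=3(T+\varepsilon_m).
\]
By (i) and (ii), $\theta\leq1/7$ and $2\tau'+3\theta\leq1/2$. By (iii), $3\theta T\leq\tilde R_0/4$, so $\varepsilon_m\leq\tilde R_0/2$ for all $m$. Moreover,
\[
 \varepsilon_M\leq2^{-M}\tilde R_0+6\theta T=2^{-M}\tilde R_0+48\eta\sqrt{\frac d{\tau'}}+288\sqrt{\tau'}+48\sqrt{\frac d{n\rho_-}},
\]
which is at most the right-hand side of \eqref{eqn::explicit} because $\tau'\geq8\eta$. It suffices to show that $|\tilde\mu_M|\leq\varepsilon_M$ with the stated probability.

\medskip\noindent\textbf{The good event:} Consider the following statements, which involve only the clean points and the noise.
\begin{enumerate}[label=(E\arabic*),leftmargin=3.5em]
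 \item The ball $B_T(0)$ misses at most $3k/8$ clean points.
 \item $|Z_m|^2\leq2k$ for all $m\in[M]$.
 \item $|V_{m,j}-V_m|\leq k\sqrt{\rho_{\mathrm{bal},m}}/2$ for all $m\in[M-1]$ and $0\leq j\leq\ceil h$.
 \item The conclusion of Lemma~\ref{lem::clip} holds for each $s\in\{s_0,\ldots,s_{M-1}\}$.
\end{enumerate}
By \eqref{eqn::markov}, the binomial count $N$ in (E1) satisfies $\E e^N\leq e^{(e-1)k/16}\leq e^{k/8}$. Also, $\E e^{|Z_m|^2/4}=2^{d/2}\leq e^{k/4}$. By Markov's inequality, (E1) and each inequality in (E2) fail with probability at most $e^{-k/4}$. By the Gaussian tail bound and (ii), each inequality in (E3) fails with probability at most $2\exp(-k^2\rho_{\mathrm{bal},m}/16)\leq2e^{-k}$. Since $s_m\geq T$, each case of (E4) fails with probability at most $e^{-k}$. The total is at most
\[
 \bigl(1+M+2(M-1)(h+2)+M\bigr)e^{-k/4}\leq6M(h+1)e^{-k/4}.
\]
Assume (E1)--(E4) from now on. We show by induction that $|\tilde\mu_m|\leq\varepsilon_m$ for $0\leq m\leq M$. This holds for $m=0$ by (iii). Suppose that it holds for some $m<M$.

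\medskip\noindent\textbf{The balloon update:} We claim that
\begin{equation}\label{eqn::admissible}
 \tilde R_m+|\tilde\mu_m|\leq s_m\qquad\text{and}\qquad B_{\tilde R_m}(\tilde\mu_m)\text{ misses at most $2k$ clean points.}
\end{equation}
For $m=0$ we have $\tilde R_0+|\tilde\mu_0|\leq3\varepsilon_0$, and the balloon contains $B_T(0)$ by (iii), so (E1) applies.

For $m\geq1$, let $j$ be the first index with $r_j\geq T+\varepsilon_m$. As $r_0=R_{\min}<T+\varepsilon_m\leq\tilde R_0\leq r_{\ceil h}$, we have $1\leq j\leq\ceil h$. The ball $B_{r_j}(\tilde\mu_m)$ contains $B_T(0)$, so it misses at most $3k/8+\eta n\leq k/2$ observed points. By (E3), the right-hand side of \eqref{eqn::stop} lies in $[k/2,3k/2]$ at every index up to $j$. The search therefore stops by index $j$, at a ball that misses at most $3k/2$ observed points, and hence at most $3k/2+\eta n\leq2k$ clean points. Finally, $\beta\leq2$ and $T\geq1$ give
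\[
 \tilde R_m\leq r_j\leq2r_{j-1}+1\leq3T+2\varepsilon_m,
\]
which proves \eqref{eqn::admissible}.

\medskip\noindent\textbf{The mean update:} By \eqref{eqn::admissible} and (E4), the mean of the clean points clipped to $B_{\tilde R_m}(\tilde\mu_m)$ has norm at most $2\tau'\varepsilon_m+12\tau's_m/\sqrt d$. This ball has diameter at most $2s_m$, so the corruptions move the clipped mean by at most $2\eta s_m$. By (E2), the noise added in \eqref{eqn::mean} to form $\tilde\mu_{m+1}$ has norm at most $2s_m\sqrt{\tau'/(n\rho_-)}$. Adding the three bounds,
\[
 |\tilde\mu_{m+1}|\leq2\tau'\varepsilon_m+\theta s_m=(2\tau'+3\theta)\varepsilon_m+3\theta T\leq\varepsilon_{m+1}.\qedhere
\]
\end{proof}

\subsection{A uniform bound on the clipped means}
\begin{lemma}\label{lem::clip}
Assume Condition~\ref{cond::model}(a) with $\mu=0$ and $\Sigma=I$. Let $k=n\tau'\geq2d$ and fix $s\geq\sqrt{d/\tau'}$. With probability at least $1-e^{-k}$, every ball $B_R(c)$ with $R>0$ and $R+|c|\leq s$ that misses at most $2k$ clean points satisfies
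\[
 \left|\frac1n\sum_{i=1}^n\Proj(X_i,R,c)\right|\leq2\tau'|c|+\frac{12\tau's}{\sqrt d}.
\]
\end{lemma}
\begin{proof}
We first construct the event, without reference to any ball. Let $t_i=(\ell_i/s)\wedge1$ and $Y_i=t_i\sqrt d\,u_i$, so that $\E t_i^2\leq d/s^2\leq\tau'$. Fix a unit vector $v$ and write $y_i=\ip{Y_i,v}$. Since $t_i\in[0,1]$ is independent of $u_i$, Lemma~\ref{lem::sphere}(a) gives $\E[y_i^2\mid t_i]=t_i^2$ and $\E[e^{y_i}\mid t_i]\leq e^{t_i^2/2}\leq1+t_i^2$. Every real $y$ satisfies $e^{\max\{y,-1\}}\leq e^y+y^2$, because $y^2>1$ when $y<-1$. Therefore,
\[
 \E e^{\max\{y_i,-1\}}\leq1+2\E t_i^2\leq e^{2\tau'}.
\]
By independence and Markov's inequality, $\sum_i\max\{y_i,-1\}$ exceeds $4k$ with probability at most $e^{-2k}$. The net $\cV$ of Lemma~\ref{lem::sphere}(b) has at most $5^d\leq e^k$ elements. Thus, with probability at least $1-e^{-k}$,
\begin{equation}\label{eqn::event}
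 \sum_{i=1}^n\max\{\ip{Y_i,v},-1\}\leq4k\qquad\text{for all }v\in\cV.
\end{equation}

Now assume \eqref{eqn::event} and take any ball as in the statement. By \eqref{eqn::proj},
\begin{equation}\label{eqn::split}
 \sum_{i=1}^n\Proj(X_i,R,c)=c\sum_{i=1}^n(1-\omega_i)+\sum_{i=1}^n\omega_iX_i,
\end{equation}
where $\omega_i\in[0,1]$ and at most $2k$ of the $\omega_i$ differ from one. The first term has norm at most $2k|c|$. For the second, observe that
\[
 \omega_i\ell_i\leq\omega_i|X_i-c|+|c|\leq R+|c|\leq s.
\]
So $\omega_i\ell_i\leq\ell_i\wedge s=st_i$, with equality when $\omega_i=1$. We may thus write $\omega_iX_i=(s/\sqrt d)\,a_iY_i$, where $a_i\in[0,1]$ and at most $2k$ of the $a_i$ differ from one. By \eqref{eqn::key} and \eqref{eqn::event}, every $v\in\cV$ satisfies
\[
 \sum_{i=1}^na_i\ip{Y_i,v}\leq\sum_{i=1}^n\max\{\ip{Y_i,v},-1\}+\sum_{i=1}^n(1-a_i)\leq6k.
\]
Lemma~\ref{lem::sphere}(b) gives $|\sum_ia_iY_i|\leq12k$, so the second term in \eqref{eqn::split} has norm at most $12ks/\sqrt d$. Dividing by $n$ finishes the proof.
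\end{proof}

\section{Useful existing results}
The following facts are standard, see e.g., \citep[Chapters~3 and~4]{Vershynin2018}.
\begin{lemma}\label{lem::sphere}
Let $u$ be uniform on the unit sphere of $\rdd$.
\begin{enumerate}[label=\textup{(\alph*)}]
 \item For every unit vector $v$ and real $t$, we have $\E\ip{u,v}^2=1/d$ and $\E e^{t\sqrt d\ip{u,v}}\leq e^{t^2/2}$.
 \item There is a set $\cV$ of at most $5^d$ unit vectors such that $|x|\leq2\max_{v\in\cV}\ip{x,v}$ for all $x\in\rdd$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write a standard Gaussian vector as $g=|g|u$, with $|g|$ independent of $u$. For integers $p\geq1$, Jensen's inequality gives $\E\ip{g,v}^{2p}=\E|g|^{2p}\,\E\ip{u,v}^{2p}\geq d^p\,\E\ip{u,v}^{2p}$, with equality for $p=1$. Odd moments vanish, so comparing power series gives $\E e^{t\sqrt d\ip{u,v}}\leq\E e^{t\ip{g,v}}=e^{t^2/2}$.

(b) Let $\cV$ be a maximal set of unit vectors with pairwise distances greater than $1/2$. The balls of radius $1/4$ around them are disjoint and lie in a ball of radius $5/4$, so there are at most $5^d$ of them. For $x\neq0$, maximality gives $v\in\cV$ within $1/2$ of $x/|x|$, and then $\ip{x,v}\geq|x|/2$.
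\end{proof}

\begin{thebibliography}{99}

\bibitem[Biswas et~al.(2020)]{Biswas2020}
Biswas, S., Dong, Y., Kamath, G., Ullman, J., 2020. CoinPress: Practical private mean and covariance estimation. Advances in Neural Information Processing Systems 33.

\bibitem[Bun and Steinke(2016)]{Bun2016}
Bun, M., Steinke, T., 2016. Concentrated differential privacy: Simplifications, extensions, and lower bounds. Theory of Cryptography Conference.

\bibitem[Catoni(2012)]{Catoni2012}
Catoni, O., 2012. Challenging the empirical mean and empirical variance: A deviation study. Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques 48, 1148--1185.

\bibitem[Diakonikolas et~al.(2020)]{Diakonikolas2020}
Diakonikolas, I., Kane, D.M., Pensia, A., 2020. Outlier robust mean estimation with subgaussian rates via stability. Advances in Neural Information Processing Systems 33.

\bibitem[Durfee(2023)]{Durfee2023}
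Durfee, D., 2023. Unbounded differentially private quantile and maximum estimation. arXiv:2305.01177.

\bibitem[Dwork and Roth(2014)]{Dwork2014}
Dwork, C., Roth, A., 2014. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science 9, 211--407.

\bibitem[Fang et~al.(1990)]{Fang1990}
Fang, K.T., Kotz, S., Ng, K.W., 1990. Symmetric Multivariate and Related Distributions. Chapman and Hall.

\bibitem[Huang et~al.(2021)]{Huang2021}
Huang, Z., Liang, Y., Yi, K., 2021. Instance-optimal mean estimation under differential privacy. Advances in Neural Information Processing Systems 34.

\bibitem[Karimireddy et~al.(2021)]{Karimireddy2021}
Karimireddy, S.P., He, L., Jaggi, M., 2021. Learning from history for Byzantine robust optimization. International Conference on Machine Learning. arXiv:2012.10333.

\bibitem[Lugosi and Mendelson(2021)]{Lugosi2021}
Lugosi, G., Mendelson, S., 2021. Robust multivariate mean estimation: The optimality of trimmed mean. The Annals of Statistics 49, 393--410.

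\bibitem[Oliveira et~al.(2026)]{Oliveira2026}
Oliveira, R.I., Rico, Z.F., Thompson, P., 2026. The optimization landscape of robust high-dimensional mean estimation: Stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966.

\bibitem[Ramsay(2026)]{Ramsay2026}
Ramsay, K., 2026. Computationally tractable robust differentially private mean estimation. arXiv:2606.12654.

\bibitem[Ramsay and Spicker(2025)]{RamsaySpicker2025}
Ramsay, K., Spicker, D., 2025. Improved subsample-and-aggregate via the private modified winsorized mean. arXiv:2501.14095.

\bibitem[Rockafellar and Uryasev(2000)]{Rockafellar2000}
Rockafellar, R.T., Uryasev, S., 2000. Optimization of conditional value-at-risk. Journal of Risk 2, 21--41.

\bibitem[Steinhardt et~al.(2018)]{Steinhardt2018}
Steinhardt, J., Charikar, M., Valiant, G., 2018. Resilience: A criterion for learning in the presence of arbitrary outliers. Innovations in Theoretical Computer Science. arXiv:1703.04940.

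\bibitem[Vershynin(2018)]{Vershynin2018}
Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

\end{thebibliography}
\end{document}
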